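# Optimal Effect Sizes and the Sharp Detection Boundary for Conditional Independence Tests between Gaussian Random Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependence within two random vectors can make dependence between them easier to detect. Hochsprung et al. [2023] exploit this by conditioning on further components of one vector. Their method needs an oracle or a sample split, and it gains power only when the within-vector dependence is strong enough. We determine the largest gain that can be guaranteed for Gaussian vectors. Correlating shrunken residuals gives a test that uses both vectors, needs neither an oracle nor a split, and is valid in finite samples. We show that it attains the minimax detection boundary for sparse dependence, including the constant, when the within-vector covariance matrices are unknown and arbitrary.

## 1 INTRODUCTION

Consider random vectors $\mathbf X,\mathbf Y,\mathbf Z$ of dimensions $d_X,d_Y,d_Z$, and the task of testing
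$$\mathcal H_0:\ \mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z$$
from $n$ independent observations. Pairwise methods examine each of the $d:=d_Xd_Y$ pairs $(X_i,Y_j)$. They are aimed at alternatives in which few pairs are dependent.

Hochsprung et al. [2023, Proposition 1] prove that the effect size of such a test cannot decrease when one also conditions on components of $\mathbf Y$ that are independent of $X_i$ given $\mathbf Z$. Their Propositions 2 and 3 quantify, for Gaussian data, when this outweighs the loss of observations and degrees of freedom. These results do not say how large the gain can be, or whether it is available without knowing the independent components.

Other tests for high-dimensional vectors do not answer these questions either. Wang et al. [2024] show that max-type tests attain the rate $\sqrt{\log d/n}$ for the largest pairwise correlation, with unmatched constants. The lower bounds of Ramdas et al. [2016] and the regularized canonical correlation tests of Li [2026] do not concern sparse alternatives. In tests for sparse means, correlation is known to improve the detection constant when the precision matrix is known or structured [Hall and Jin, 2010, Cai et al., 2014]. We assume neither.

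Our main result is simplest when one unknown pair is dependent, with partial correlation $\rho$ given $\mathbf Z$. Put $N=n-d_Z-1$ and $\gamma_X=\lim\min(1,d_X/N)$. Let $\kappa_X=R^2/(1-R^2)$, where $R$ is the multiple correlation, given $\mathbf Z$, of the dependent component of $\mathbf X$ with its other components. Define $\gamma_Y,\kappa_Y$ likewise. The minimax detection boundary is
$$N\rho^2\,G(\gamma_X,\kappa_X)\,G(\gamma_Y,\kappa_Y)=2\log d,\qquad G(\gamma,\kappa):=1+\frac{(1-\gamma)\kappa^2}{\gamma+\kappa},\tag{1}$$
with $G(0,0):=1$. The gains from the two vectors multiply, and any positive within-vector dependence helps when $\gamma<1$.

Theorem 2 gives the boundary for $s$ dependent pairs. For $\gamma_X,\gamma_Y<1$ it implies the following boundary for conditional mutual information:
$$\frac{(N-d_X)(N-d_Y)}{N}\,I(\mathbf X;\mathbf Y\mid\mathbf Z)=s\log d.\tag{2}$$
This holds even if $d_X+d_Y>N$, where the partial correlation given all remaining components cannot be computed.

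Several ingredients have precedents. Kariya [1981] tests for correlation between the errors of two regressions, and Marden [1981] studies independence tests with auxiliary variables known to be independent. Spiess [2017] and Jiang et al. [2023] interpolate between adjusted and unadjusted estimators of a treatment effect. Dicker [2013] proves that James–Stein prediction is asymptotically optimal among equivariant methods. Our residuals use this kind of shrinkage, in the matrix form of Efron and Morris [1972], and we scan over supports as in Baraud [2002]. Our contribution is the resulting test and the matching upper and lower bounds.

Section 2 fixes notation, Section 3 defines the tests, and Section 4 states their effect sizes and optimality. The longer proofs are in Appendix B.

## 2 PRELIMINARIES

### 2.1 NOTATION

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\preceq$ for the Loewner order. A prime marks the $\mathbf Y$-counterpart of an object defined for $\mathbf X$. It never denotes a transpose.

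A *pattern* is a nonempty set $E\subseteq[d_X]\times[d_Y]$. Its sets of row and column indices are $A$ and $B$. The level $\alpha\in(0,1)$ is fixed. Limits refer to $N\to\infty$, and dimensions and distributions may depend on $N$.

### 2.2 THE GAUSSIAN MODEL

Except in the first part of Proposition 1, $(\mathbf X,\mathbf Y,\mathbf Z)$ is a nondegenerate Gaussian vector and $N\ge17$. A test has *level* $\alpha$ if it rejects with probability at most $\alpha$ under every such law satisfying $\mathcal H_0$.

The dependent pairs are the nonzero entries of $C:=\operatorname{Cov}(\mathbf X,\mathbf Y\mid\mathbf Z)$. We express the data in an orthonormal basis of the complement of the constant vector and the columns of the $\mathbf Z$-sample. This yields matrices $\mathsf X,\mathsf Y$ whose $N$ joint rows are independent, centered and Gaussian, with the conditional covariance of $(\mathbf X,\mathbf Y)$ given $\mathbf Z$.

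## 3 TESTING WITH SHRUNKEN RESIDUALS

### 3.1 SHRUNKEN RESIDUALS

Let $1\le|A|\le N^{1/3}$, and let $\Pi$ project onto the column span of $\mathsf X_{A^c}$. We define a ratio $\gamma_A$ and one or two projections.

| Size $m$ of $A^c$ | $\gamma_A$ | Projections used |
|---|---|---|
| $m<N^{3/4}$ | $0$ | $P_0=I-\Pi$ |
| $N^{3/4}\le m\le N-N^{3/4}$ | $m/N$ | $P_0=I-\Pi,\ P_1=\Pi$ |
| $m>N-N^{3/4}$ | $1$ | $P_1=I$ |

Sums over $k$ run over the projections used. Put $w_0=1-\gamma_A$, $w_1=\gamma_A$ and $r_k=\operatorname{rank}P_k$. Then $r_k\ge N^{3/4}$, $r_k=Nw_k(1+o(1))$ and $r_1=N\gamma_A$. The *shrunken residuals* are
$$U_A:=\sum_kP_k\mathsf X_A\hat S_k^{-1},\qquad \hat S_k:=\mathsf X_A^\top P_k\mathsf X_A/r_k .$$

For $A=\{i\}$ in the middle case, $U_A$ is proportional to $\mathsf X_i-(1-1/F)\Pi\mathsf X_i$, where $F$ is the regression $F$-statistic. Thus only a fraction of the fitted values is removed. We define $U'_B$ from $\mathsf Y$ in the same way.

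### 3.2 TESTING WITH KNOWN CONDITIONAL INDEPENDENCIES

Call index sets $Q_X\not\ni i$ and $Q_Y\not\ni j$ *admissible* for $(i,j)$ if every other pair in $(\{i\}\cup Q_X)\times(\{j\}\cup Q_Y)$ is independent given $\mathbf Z$. The conditioning sets of Hochsprung et al. are the admissible choices in which one of the two sets is empty.

Given admissible sets, discard all components outside $\{i\}\cup Q_X$ and $\{j\}\cup Q_Y$. Let $\tilde\rho_{ij}$ be the cosine of the angle between $U_{\{i\}}$ and $U'_{\{j\}}$. The *pair test* is the two-sided $t$-test given by the next lemma.

**Lemma 1.** Under $\mathcal H_0$, the statistic $\tilde\rho_{ij}\sqrt{(N-1)/(1-\tilde\rho_{ij}^2)}$ has the $t_{N-1}$ distribution.

*Proof.* Replacing $\mathsf Y$ by $O\mathsf Y$, with $O$ orthogonal, replaces $U'_B$ by $OU'_B$. Hence the direction of $U'_{\{j\}}$ is uniform on the sphere. Under $\mathcal H_0$ it is also independent of $\mathsf X$. ∎

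This is the null law of the ordinary partial correlation test given $\mathbf Z$, so no degrees of freedom are lost.

### 3.3 TESTING WITHOUT KNOWN CONDITIONAL INDEPENDENCIES

We now keep all components. For a pattern $E$, define
$$T_E:=\max_{W}\frac{\langle W,U_A^\top U_B'\rangle}{\|U_AWU_B'^\top\|_F},$$
where $W$ ranges over the nonzero $A\times B$ matrices supported on $E$. Computing $T_E$ amounts to solving a linear system of size $|E|$, and $T_{\{(i,j)\}}=|\tilde\rho_{ij}|$.

The *scan test* rejects if some pattern with $|E|\le N^{1/3}$ satisfies
$$\big(\sqrt N-\sqrt{|E|}\big)T_E>\sqrt{|E|}+\sqrt{2|E|\log(2d)+2\log(1/\alpha)}.\tag{3}$$

**Lemma 2.** The scan test has level $\alpha$ for all $N\ge17$ and all $d_X,d_Y$.

The proof is in Section B.1. One may restrict the scan to $|E|\le s_0$. This preserves the level, and it preserves the power guarantee below for at most $s_0$ dependent pairs. The choice $s_0=1$ is a pairwise algorithm.

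## 4 THEORETICAL RESULTS

### 4.1 EFFECT SIZE

We first extend Proposition 1 of Hochsprung et al. to conditioning in both vectors. We use their assumption, which Gaussian laws satisfy.

**Assumption 1.** For all index sets $A,B$, conditional independence given $\mathbf Z$ of all pairs in $A\times B$ implies $\mathbf X_A\perp\!\!\!\perp\mathbf Y_B\mid\mathbf Z$.

**Proposition 1.** Under Assumption 1, admissible sets satisfy
$$I(X_i;Y_j\mid\mathbf Z,\mathbf X_{Q_X},\mathbf Y_{Q_Y})=I(X_i,\mathbf X_{Q_X};Y_j,\mathbf Y_{Q_Y}\mid\mathbf Z).$$
In particular, the left side is nondecreasing in both sets. For Gaussian laws,
$$\rho^2_{X_iY_j\mid\mathbf Z,\mathbf X_{Q_X},\mathbf Y_{Q_Y}}=\rho^2_{X_iY_j\mid\mathbf Z}(1+\kappa_i)(1+\kappa'_j),$$
where $1+\kappa_i:=\operatorname{Var}(X_i\mid\mathbf Z)/\operatorname{Var}(X_i\mid\mathbf Z,\mathbf X_{Q_X})$.

*Proof.* By the chain rule, the right side of the first identity equals the left side plus
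$$I(\mathbf X_{Q_X};Y_j,\mathbf Y_{Q_Y}\mid\mathbf Z)+I(X_i;\mathbf Y_{Q_Y}\mid\mathbf Z,\mathbf X_{Q_X}).$$
Assumption 1 gives $\mathbf X_{Q_X}\perp\!\!\!\perp(Y_j,\mathbf Y_{Q_Y})\mid\mathbf Z$ and $(X_i,\mathbf X_{Q_X})\perp\!\!\!\perp\mathbf Y_{Q_Y}\mid\mathbf Z$, so both terms vanish. In the Gaussian case, the extra conditioning preserves the covariance of $X_i$ and $Y_j$. It divides their variances by $1+\kappa_i$ and $1+\kappa_j'$. ∎

Proposition 1 ignores the cost of estimating the regressions. We next define an effect size that includes this cost. Let $A,B$ be the rows and columns of the support of $C$, and identify $C$ with its $A\times B$ block. Put
$$\Sigma_A=\operatorname{Cov}(\mathbf X_A\mid\mathbf Z),\qquad V_A=\operatorname{Cov}(\mathbf X_A\mid\mathbf Z,\mathbf X_{A^c}),$$
$$S_0=V_A,\qquad S_1=V_A+(\Sigma_A-V_A)/\gamma_A,\qquad M_A=\sum_kw_kS_k^{-1}.$$
The *attainable effect size* is
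$$\Theta:=\operatorname{tr}(M_A\,C\,M'_B\,C^\top).$$
We also write $a(\gamma,\kappa):=G(\gamma,\kappa)/(1+\kappa)=1-\gamma\kappa/(\gamma+\kappa)$. This function is continuous and positive on $[0,1]\times[0,\infty)$.

**Proposition 2.** Let $\varrho$ be the sum of the squared canonical correlations of $\mathbf X$ and $\mathbf Y$ given $\mathbf Z$.

(a) $\Theta\ge\rho^2_{X_iY_j\mid\mathbf Z}$ for all $i,j$.

(b) $\Theta\ge(1-\gamma'_B)\rho^2_{X_iY_j\mid\mathbf Z,\mathbf Y_Q}$ whenever $(\emptyset,Q)$ is admissible for $(i,j)$, and symmetrically for $\mathbf X$.

(c) $\Theta\ge(1-\gamma_A)(1-\gamma'_B)\varrho$, and $1-e^{-2I(\mathbf X;\mathbf Y\mid\mathbf Z)}\le\varrho\le2I(\mathbf X;\mathbf Y\mid\mathbf Z)$.

(d) If $(i,j)$ is the only dependent pair, then $\Theta=\rho^2_{X_iY_j\mid\mathbf Z}\,G(\gamma_A,\kappa_i)\,G(\gamma'_B,\kappa'_j)$, where $Q_X,Q_Y$ contain all other components.

*Proof.* Clearly $M_A\succeq(1-\gamma_A)V_A^{-1}$. We also have $M_A\succeq\Sigma_A^{-1}$. For $\gamma_A=0$ this follows from $V_A\preceq\Sigma_A$. Otherwise it follows from $w_0S_0+w_1S_1=\Sigma_A$ and the convexity of matrix inversion.

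The trace defining $\Theta$ is monotone in $M_A$ and $M_B'$, and $V_A^{-1}$ is the $A\times A$ block of $\operatorname{Cov}(\mathbf X\mid\mathbf Z)^{-1}$. Substitute for $(M_A,M'_B)$ the pairs
$$(\Sigma_A^{-1},\Sigma_B'^{-1}),\qquad(\Sigma_A^{-1},V_B'^{-1}),\qquad(V_A^{-1},V_B'^{-1}).$$
The results are the sums of squared canonical correlations of $(\mathbf X_A,\mathbf Y_B)$, $(\mathbf X_A,\mathbf Y)$ and $(\mathbf X,\mathbf Y)$, respectively. This proves (a) and the first part of (c). It also proves (b), whose partial correlation is the correlation of $X_i$ with the residual of $Y_j$ on $\mathbf Y_Q$, given $\mathbf Z$.

The rest of (c) follows from $e^{-2I}=\prod_u(1-\rho_u^2)$, where the $\rho_u$ are the canonical correlations. For (d), note that $M_A=a(\gamma_A,\kappa_i)/V_A$. ∎

### 4.2 STATISTICAL POWER

The optimality statements use the following regime.

**Assumption 2.** We have $\min(1,d_X/N)\to\gamma_X$ and $\min(1,d_Y/N)\to\gamma_Y$. The numbers $\kappa_X,\kappa_Y\in[0,\infty)$ are fixed, with $d_X\ge2$ if $\kappa_X>0$ and $d_Y\ge2$ if $\kappa_Y>0$.

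A sequence of alternatives has *within-vector dependence* $(\kappa_X,\kappa_Y)$ if
$$\big\|V_A^{-1/2}\Sigma_AV_A^{-1/2}-(1+\kappa_X)I\big\|\to0\tag{4}$$
and the analogous limit holds for $\mathbf Y$.

Consider first the setting of Section 3.2, after the other components have been discarded. Put $z=\Phi^{-1}(1-\alpha/2)$ and $\beta(h)=\Phi(h-z)+\Phi(-h-z)$.

**Theorem 1.** Let Assumption 2 hold and fix $h>0$. Consider sequences of alternatives in which only the known pair $(i,j)$ is dependent, the within-vector dependence is $(\kappa_X,\kappa_Y)$, and
$$N\rho^2_{X_iY_j\mid\mathbf Z}\,G(\gamma_X,\kappa_X)\,G(\gamma_Y,\kappa_Y)\to h^2 .$$

(a) Along every such sequence, the power of the pair test tends to $\beta(h)$.

(b) Every sequence of level-$\alpha$ tests has power at most $\beta(h)+o(1)$ along some such sequence.

The proof is in Sections B.3 and B.6.

For comparison, the usual partial correlation test has $h^2=\lim N\rho^2$. The test of Hochsprung et al. that conditions on $\mathbf Y_{Q_Y}$ multiplies this by $(1-\gamma_Y)(1+\kappa_Y)$, or by less after a sample split. That factor can be below one, which is why their Proposition 2 needs a lower bound on the within-vector dependence. In contrast,
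$$G-1=\frac{(1-\gamma)\kappa^2}{\gamma+\kappa},\qquad G-(1-\gamma)(1+\kappa)=\frac{\gamma^2(1+\kappa)}{\gamma+\kappa}.$$
Even with $Q_X=\emptyset$, the pair test is therefore asymptotically at least as powerful as both competitors. It is strictly more powerful than both whenever $0<\gamma_Y<1$ and $\kappa_Y>0$.

The table lists the factors multiplying $N\rho^2$ when both vectors have the same $(\gamma,\kappa)$.

| $(\gamma,\kappa)$ | Usual test | Conditioning on $\mathbf Y_{Q_Y}$ | Pair test |
|---|---|---|---|
| $(0,4)$ | 1 | 5 | 25 |
| $(0.5,4)$ | 1 | 2.5 | 7.72 |
| $(0.5,1)$ | 1 | 1 | 1.78 |
| $(0.8,2)$ | 1 | 0.6 | 1.65 |

### 4.3 THE DETECTION BOUNDARY

In our main result, the dependent pairs are unknown.

**Theorem 2.** Let $d\to\infty$ and $1\le s\le N^{1/3}$, and fix $\varepsilon\in(0,1)$.

(a) The power of the scan test tends to one along every sequence of alternatives with at most $s$ dependent pairs and
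$$N\Theta\ge(1+\varepsilon)\,2s\log d .$$
No further condition on the dimensions or covariance matrices is needed.

(b) Let Assumption 2 hold. Suppose that $\log d=o(N)$, that $\log s=o(\log d)$, and that $s=1$ or $2s\le\min(d_X,d_Y)$. Then every sequence of level-$\alpha$ tests has power at most $\alpha+o(1)$ along some sequence of alternatives with $s$ dependent pairs, within-vector dependence $(\kappa_X,\kappa_Y)$, and
$$N\Theta=(1-\varepsilon+o(1))\,2s\log d .$$

The proof is in Sections B.2 and B.5. The scan test knows none of $s,\kappa_X,\kappa_Y$, whereas the tests in (b) may know all three. Taking $s=1$ and using Proposition 2(d) gives (1). The next statement gives (2).

**Corollary 1.** Let the dimensions and $s$ be as in Theorem 2(b), with $\gamma_X,\gamma_Y<1$. Consider alternatives with at most $s$ dependent pairs and
$$N(1-\gamma_X)(1-\gamma_Y)\,I(\mathbf X;\mathbf Y\mid\mathbf Z)\ge c\,s\log d.$$
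If $c>1$, the worst-case power of the scan test tends to one. If $0<c<1$, every sequence of level-$\alpha$ tests has worst-case power at most $\alpha+o(1)$.

*Proof.* Here $d\le N^2$ eventually, so $s\log d=o(N)$. The first claim follows from Proposition 2(c) and Theorem 2(a).

The alternatives in Theorem 2(b) satisfy, by (4),
$$2I(\mathbf X;\mathbf Y\mid\mathbf Z)\ge\varrho=\frac{(1+o(1))\,\Theta}{a(\gamma_X,\kappa_X)\,a(\gamma_Y,\kappa_Y)} .$$
We have $a(\gamma,\kappa)\to1-\gamma$ as $\kappa\to\infty$, and $a(0,0)=1$. Choose $\varepsilon$ small, and for each vector choose $\kappa$ large if $\gamma>0$ and $\kappa=0$ otherwise. This proves the second claim. ∎

## 5 DISCUSSION AND OUTLOOK

For one dependent pair, the full gain $G(\gamma_X,\kappa_X)G(\gamma_Y,\kappa_Y)$ is available whether or not the independencies are known. The cost of not knowing them is only the usual multiplicity term $2\log d$. Theorem 2(b) also applies to every valid sample-splitting algorithm, so none can improve on this boundary.

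Our power results are asymptotic and Gaussian, and we have not run simulations. The constant is proved sharp for $s=d^{o(1)}$, and the scan takes time exponential in the pattern size. The least favorable covariance matrices can be badly conditioned, so structural knowledge about them may allow larger gains. Finally, the scan tests the global hypothesis: a large $|\tilde\rho_{ij}|$ does not by itself show that this particular pair is dependent.

## A BACKGROUND MATERIAL

We use the following standard facts. For the distribution theory, see Anderson [2003].

**(F1)** If $\Gamma$ is an $m\times b$ standard normal matrix with $b\le m$, then $\mathbb E\,\sigma_{\min}(\Gamma)\ge\sqrt m-\sqrt b$ and $\|\Gamma^\top\Gamma/m-I\|=O_P(\sqrt{b/m})$ [Vershynin, 2012]. Gaussian concentration gives $\mathbb Ee^{\lambda\chi_b}\le e^{\lambda\sqrt b+\lambda^2/2}$ for $\lambda\ge0$.

**(F2)** Independent uniformly distributed projections $P,P'$ in $\mathbb R^N$, of ranks $r,r'$, satisfy $\mathbb EP=(r/N)I$ and
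$$\mathbb E\operatorname{tr}(PP')=\frac{rr'}N,\qquad\operatorname{Var}\operatorname{tr}(PP')=\frac{2rr'(N-r)(N-r')}{N^2(N-1)(N+2)}\le1 .$$

**(F3)** If $x,y$ are centered and jointly Gaussian, each with covariance $\preceq I$, then $\operatorname{Var}(x^\top Dy)\le2\|D\|_F^2$.

**(F4)** An $N\times m$ standard normal matrix, $m\le N$, factors as $OR$. Here $O$ is a uniform orthonormal $m$-frame, independent of the upper triangular matrix $R$. The entries of $R$ are independent, with $R_{ll}\sim\chi_{N-l+1}$ and standard normal entries above the diagonal.

**(F5)** The group of $m\times m$ upper triangular matrices with positive diagonal is solvable, hence amenable, and so has Reiter's property [Greenleaf, 1969]. That is, for each compact subset $\mathcal K$ and each $\delta>0$, some random group element $H$ satisfies $d_{TV}(RH,H)\le\delta$ for all $R\in\mathcal K$. Here $d_{TV}$ is the total variation distance between the laws.

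**(F6)** Independent centered variables satisfy $\mathbb E|\sum_u\zeta_u|^b\le2\sum_u\mathbb E|\zeta_u|^b$ for $1\le b\le2$ [von Bahr and Esseen, 1965].

## B PROOFS

### B.1 PROOF OF LEMMA 2

We compare a uniform frame with a Gaussian matrix, in the manner of Tropp [2012]. Fix $E$, and write $U'_B=OH$ with $H=(U_B'^\top U_B')^{1/2}$. By the equivariance used in Lemma 1, under $\mathcal H_0$ the frame $O$ is uniform and independent of $(U_A,H)$. Moreover,
$$\langle W,U_A^\top U'_B\rangle=\langle U_AWH,O\rangle,\qquad\|U_AWU_B'^\top\|_F=\|U_AWH\|_F.$$
Given $(U_A,H)$, the statistic $T_E$ is thus the norm of the projection of $O$ onto a fixed subspace of dimension $|E|$.

Realize $O$ as the polar factor of an $N\times|B|$ standard normal matrix $\Gamma$. The factor $(\Gamma^\top\Gamma)^{1/2}$ is independent of $O$. By symmetry its mean is $\mu I$, and $\mu\ge\sqrt N-\sqrt{|E|}$ by (F1). Hence $\mathbb E[\Gamma\mid O]=\mu O$, and Jensen's inequality gives
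$$\mathbb Ee^{\lambda\mu T_E}\le\mathbb Ee^{\lambda\chi_{|E|}}\le e^{\lambda\sqrt{|E|}+\lambda^2/2}\qquad(\lambda\ge0).$$
By Chernoff's bound, (3) has probability at most $\alpha(2d)^{-|E|}$. There are at most $d^u$ patterns of size $u$, so these probabilities sum to at most $\alpha$. ∎

### B.2 PROOF OF THEOREM 2(a)

Let $E$ be the support of $C$. We may assume $|E|=s$. Write
$$\mathsf X_A=L+\Xi,\qquad\mathsf Y_B=L'+\Xi',$$
where $L$ and $L'$ are the population regressions on $\mathsf X_{A^c}$ and $\mathsf Y_{B^c}$.

Since $C$ vanishes outside $A\times B$, the three objects $\mathsf X_{A^c}$, $\mathsf Y_{B^c}$ and $(\Xi,\Xi')$ are independent. The rows of $L$ and $\Xi$ have covariances $\Sigma_A-V_A$ and $V_A$, and the rows of $\Xi,\Xi'$ have cross-covariance $C$. Also $P_0L=0$ and $P_1L=L$. Define
$$\Delta_k=S_k^{-1/2}\hat S_kS_k^{-1/2}-I,\qquad C_{kl}=S_k^{-1/2}CS_l'^{-1/2},\qquad\nu_{kl}=r_kr'_l/N,$$
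$$\mathcal E_{kl}=S_k^{-1/2}\mathsf X_A^\top P_kP'_l\mathsf Y_BS_l'^{-1/2}-\nu_{kl}C_{kl}.$$

**Lemma 3.** Uniformly over the covariance matrices:

(i) $\|\Delta_k\|=O_P(\sqrt{s/r_k})$, and likewise for $\Delta'_l$.

(ii) $\mathbb E\langle W,\mathcal E_{kl}\rangle^2\le c_0\nu_{kl}\|W\|_F^2$ for every fixed $W$, where $c_0$ is an absolute constant.

*Proof.* Let a tilde denote right multiplication by $S_k^{-1/2}$, or by $S_l'^{-1/2}$ on the $\mathbf Y$-side. The rows of $\tilde\Xi$ have covariance $\preceq I$. For $k=1$, the rows of $\tilde L$ have covariance $\preceq\gamma_AI$.

(i) For $k=0$, the matrix $r_0\hat S_0=\Xi^\top P_0\Xi$ is Wishart, and (F1) applies. For $k=1$,
$$r_1\hat S_1=L^\top L+\Xi^\top P_1\Xi+L^\top\Xi+\Xi^\top L .$$
The first two terms are Wishart, with means summing to $N(\Sigma_A-V_A)+r_1V_A=r_1S_1$. By (F1), each lies within a factor $1\pm O_P(\sqrt{s/r_1})$ of its mean in the Loewner order. Conditioning on $L$ and using (F1) again gives
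$$\|\tilde L^\top\tilde\Xi\|=O_P(\sqrt s\,\|\tilde L\|)=O_P(\sqrt{sr_1}).$$
This proves (i).

(ii) Expanding the product gives at most four terms.

First consider $\langle W,\tilde\Xi^\top P_kP'_l\tilde\Xi'\rangle$. Given the projections, it has mean $\operatorname{tr}(P_kP'_l)\langle W,C_{kl}\rangle$. By (F3), its conditional variance is at most $2\|W\|_F^2\operatorname{tr}(P_kP_l')$. Since $\|C_{kl}\|\le1$, we have $\|C_{kl}\|_F^2\le s\le\sqrt N\le\nu_{kl}$. By (F2), the mean squared distance of this term from $\nu_{kl}\langle W,C_{kl}\rangle$ is therefore at most $3\nu_{kl}\|W\|_F^2$.

The term $\langle W,\tilde L^\top P'_l\tilde\Xi'\rangle$ occurs only for $k=1$. Its second moment is at most
$$\mathbb E\|P'_l\tilde LW\|_F^2\le(r'_l/N)\,N\gamma_A\|W\|_F^2=\nu_{1l}\|W\|_F^2.$$
The term with the two vectors exchanged is bounded in the same way.

Finally, $\langle W,\tilde L^\top\tilde L'\rangle$ occurs only for $k=l=1$. It is a sum of $N$ independent centered variables, so its second moment is at most $N\gamma_A\gamma'_B\|W\|_F^2=\nu_{11}\|W\|_F^2$. ∎

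We bound $T_E$ from below by taking $W=C$. By (i), $U_A^\top U_A=\sum_kr_k\hat S_k^{-1}$ lies within a factor $1\pm o_P(1)$ of $NM_A$. Hence
$$\|U_ACU_B'^\top\|_F=N\sqrt\Theta\,(1+o_P(1)).\tag{5}$$
The numerator is
$$\langle C,U_A^\top U'_B\rangle=\sum_{k,l}\big\langle(I+\Delta_k)^{-1}C_{kl}(I+\Delta_l')^{-1},\ \nu_{kl}C_{kl}+\mathcal E_{kl}\big\rangle .\tag{6}$$

Put $\delta=\sqrt sN^{-3/8}$. The first argument in (6) differs from $C_{kl}$ by $O_P(\delta)\|C_{kl}\|_F$ in Frobenius norm. Applying (ii) to $C_{kl}$ and to the at most $s^2$ coordinate matrices gives
$$\langle C_{kl},\mathcal E_{kl}\rangle=O_P\big(\sqrt{\nu_{kl}}\,\|C_{kl}\|_F\big),\qquad\|\mathcal E_{kl}\|_F=O_P\big(s\sqrt{\nu_{kl}}\big).$$
Furthermore, $\sum_{k,l}\nu_{kl}\|C_{kl}\|_F^2=N\Theta(1+o(1))$. Since $s\le N^{1/3}$, we have $\delta\to0$ and $s\delta\le\sqrt s$. Thus (6) equals $N\Theta(1+o_P(1))+O_P(\sqrt{sN\Theta})$. Together with (5), this gives
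$$\sqrt N\,T_E\ge\sqrt{N\Theta}\,(1-o_P(1))-O_P(\sqrt s).$$
As $d\to\infty$, the threshold that (3) sets for $\sqrt N\,T_E$ is $(1+o(1))\sqrt{2s\log d}$. It is therefore exceeded with probability tending to one. ∎

### B.3 PROOF OF THEOREM 1(a)

Use the notation of Section B.2 with $s=1$. Rescale so that $V_A=V'_B=1$, and write $t=C$. Then $M_A$ and $M_B'$ have positive limits and $Nt^2M_AM'_B\to h^2$. In particular, $t=O(N^{-1/2})$.

Put $D=\sum_kP_k/S_k$, $u=D\mathsf X_i$ and $v=D'\mathsf Y_j$. Note that $\|D\|,\|D'\|\le1$. Lemma 3 gives $\Delta_k,\Delta'_l=o_P(1)$ and $\nu_{kl}C_{kl}+\mathcal E_{kl}=O_P(\sqrt N)$. Hence
$$U_A^\top U'_B=u^\top v+o_P(\sqrt N).$$
Both $\|u\|^2$ and $\|U_A\|^2$ equal $NM_A(1+o_P(1))$, and likewise on the $\mathbf Y$-side.

Write $\Xi'=t\Xi+\sqrt{1-t^2}\,\zeta$, with $\zeta$ standard normal and independent of $(\mathsf X,\mathsf Y_{B^c})$. Then
$$v=v_0+tD'\Xi,\qquad v_0:=D'\big(L'+\sqrt{1-t^2}\,\zeta\big).$$
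The vector $v_0$ is spherically symmetric and independent of $u$, and $\|v-v_0\|=O_P(1)$. So $u^\top v_0/\sqrt{NM_AM'_B}$ is asymptotically standard normal. By (F2), (F3) and $\|L\|=O_P(\sqrt N)$,
$$u^\top D'\Xi=\operatorname{tr}(DD')+O_P(\sqrt N)=NM_AM'_B(1+o_P(1)).$$
It follows that $\sqrt N\tilde\rho_{ij}-t\sqrt{NM_AM'_B}$ is asymptotically standard normal. The critical value for $\sqrt N|\tilde\rho_{ij}|$ tends to $z$, which proves the claim. ∎

### B.4 A LEAST FAVORABLE PRIOR

Both lower bounds need a prior under which shrinkage is the best way to learn the within-vector regressions, simultaneously for many components. We obtain it from the triangular group, whose use in minimax testing goes back to Hunt and Stein (see Giri et al. [1963]). The recursion below is a form of the beta–gamma decomposition of Riesz distributions [Hassairi et al., 2005]. We prove what we need directly.

**Lemma 4.** Let $m+k\le N$ and $\delta>0$. There are independent random matrices $F\in\mathbb R^{m\times k}$ and $H\in\mathbb R^{m\times m}$, with $H$ invertible, that have the following properties.

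(i) Each entry of $F^\top F-(m/N)I$ has second moment at most $1/N$.

(ii) Let $\mathsf W\in\mathbb R^{N\times m}$ and $\Gamma\in\mathbb R^{m\times k}$ be standard normal, and let $O$ be a uniform $m$-frame, all independent of each other and of $(F,H)$. Then
$$d_{TV}\big((\mathsf WH,\mathsf WF),\,(OH,O\Gamma)\big)\le\delta.$$

*Proof.* Let $u_l$ consist of the first $k$ coordinates of a uniform unit vector in $\mathbb R^{N-l+1}$, independently for $l=1,\dots,m$. Define the rows $f_l^\top$ of $F$ in the order $l=m,\dots,1$ by
$$K_l=I-\sum_{v>l}f_vf_v^\top,\qquad f_l=K_l^{1/2}u_l .$$
This is well defined because $K_{l-1}=K_l^{1/2}(I-u_lu_l^\top)K_l^{1/2}$ is positive definite almost surely.

Fix a unit vector $e$. By rotation invariance of the $u_l$, the ratios $e^\top K_{l-1}e/e^\top K_le$ are independent with laws $\mathrm{Beta}((N-l)/2,1/2)$. Their product is $1-\|Fe\|^2$, so $\|Fe\|^2\sim\mathrm{Beta}(m/2,(N-m)/2)$. This law has mean $m/N$ and variance at most $1/N$. Polarization gives (i).

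For (ii), factor $\mathsf W$ as in (F4), and call the factors $O$ and $R$. The $l$-th row of $RF$, written as a column, is
$$K_l^{1/2}R_{ll}u_l+\sum_{v>l}R_{lv}f_v .$$
Condition on the $u_v$ and the rows of $R$ with index $v>l$. Since $R_{ll}u_l$ is standard normal, the displayed vector is centered Gaussian with covariance $K_l+\sum_{v>l}f_vf_v^\top=I$. The later rows of $RF$ are functions of the conditioning variables. Hence $RF$ is a standard normal matrix, independent of $O$.

Choose a compact set $\mathcal K$ with $\mathbb P(R\notin\mathcal K)\le\delta/2$, and take $H$ from (F5) with tolerance $\delta/2$. Conditioning on $(O,R,F)$ shows that $(ORH,ORF)$ is within $\delta$ of $(OH,ORF)$. This proves (ii). ∎

**The prior.** We designate some components of $\mathbf X$ as *candidates*. Each candidate has its own standard normal innovation $\xi_i$.

- If $d_X=1$, the only component is the candidate $X_1=\xi_1$.
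- If $d_X\ge2$ and $\gamma_X=0$, form $\lfloor d_X/2\rfloor$ couples $(\omega_i,\sqrt{\kappa_X}\,\omega_i+\xi_i)$ with $\omega_i$ standard normal. The second members are the candidates.
- If $\gamma_X>0$, put $k=\lceil N/\log N\rceil$, $m=\min(d_X,N)-k$ and $\lambda^2=\kappa_XN/m$. Form $\lfloor d_X/(m+k)\rfloor$ blocks with data matrices $(\mathsf WH,\ \lambda\mathsf WF+\Xi)$, where $\Xi$ holds the innovations. Each block draws its own $(F,H)$ from Lemma 4 with $\delta=1/(Nd)$. The last $k$ components of each block are candidates.

Leftover components are standard normal, and all these ingredients are independent. Construct $\mathbf Y$ in the same way.

Next, *plant* $s$ pairs of candidates, with distinct rows and distinct columns. This means setting $\operatorname{Cov}(\xi_i,\xi'_j)=t$ for these pairs, where $|t|<1$. The planted pairs are chosen independently of all $(F,H)$, and $t=0$ gives a prior on $\mathcal H_0$.

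Write $a_X=a(\gamma_X,\kappa_X)$ and $a_Y=a(\gamma_Y,\kappa_Y)$. The matrix $C$ equals $t$ on the planted pairs and zero elsewhere, and $V_A=V'_B=I$. Lemma 4(i) gives
$$\mathbb E\|\Sigma_A-(1+\kappa_X)I\|_F^2=O(s^2/N)=o(1).$$
Thus, uniformly on an event of prior probability tending to one, (4) holds for both vectors and
$$\Theta=s\,t^2a_Xa_Y(1+o(1)).\tag{7}$$
It is therefore enough to bound the power averaged over the prior. Some parameter in this event then satisfies the same bound, up to $o(1)$.

**Reduction of the experiment.** Take $\mathbf Z$ standard normal, and add to $(\mathbf X,\mathbf Y)$ an affine function of $\mathbf Z$ with independent $\mathcal N(0,\tau^2)$ coefficients. Given the $\mathbf Z$-sample, the data consist of $(\mathsf X,\mathsf Y)$ and $d_Z+1$ further rows. These rows are an invertible linear image of the coefficients, plus noise. As $\tau\to\infty$ with $N$ fixed, deleting this noise changes the joint law by a vanishing amount in total variation. By choosing $\tau$ large for each $N$, we may restrict attention to randomized tests based on $(\mathsf X,\mathsf Y)$.

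By Lemma 4(ii), we may replace every block by $(OH,\lambda O\Gamma+\Xi)$, at a total cost of at most $2/N$ in total variation. We also reveal all frames $O$ to the test.

For a candidate $i$ in a block, put $\Omega_i=(I+\lambda^2OO^\top)^{-1}$ and $x_i=\Omega_i^{1/2}\mathsf X_i$. If $\gamma_X=0$, put $\Omega_i=I$ and let $x_i$ be the innovation column. Define $\Omega_j'$ and $y_j$ likewise. The remaining data can be simulated from the frames and these vectors, without knowing $t$ or the planted pairs.

Given the frames, the $x_i$ and $y_j$ are jointly Gaussian, and each is standard normal in $\mathbb R^N$. They are independent, except that planted pairs have
$$\operatorname{Cov}(x_i,y_j)=tD_{ij},\qquad D_{ij}:=\Omega_i^{1/2}\Omega_j'^{1/2},\qquad\|D_{ij}\|\le1 .$$
We claim that
$$\max_{i,j}\big|\,\|D_{ij}\|_F^2/N-a_Xa_Y\big|\to0\quad\text{in probability}.\tag{8}$$

If $\gamma_X>0$, then $\Omega_i=I-\frac{\lambda^2}{1+\lambda^2}P$ with $P=OO^\top$. Hence $\operatorname{tr}\Omega_i/N\to a_X$, which also holds for $\gamma_X=0$. Since $\|D_{ij}\|_F^2=\operatorname{tr}(\Omega_i\Omega_j')$, this proves (8) when either ratio is zero.

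Otherwise it suffices to show $\operatorname{tr}(PP')=mm'/N+o_P(N)$ uniformly over the blocks. If both ratios are below one, each vector has a single block and (F2) applies. If, say, $\gamma_X=1$, the bound is deterministic because $I-P$ has rank $o(N)$. This proves (8).

### B.5 PROOF OF THEOREM 2(b)

Choose $t>0$ by
$$Nt^2a_Xa_Y=2(1-\varepsilon)\log d.$$
Then $t\to0$, and (7) gives the required value of $N\Theta$.

Each vector has at least $s$ candidates. The number in $\mathbf X$ is at least $d_X/3$ if $\gamma_X=0$, and at least $d_X/(2\log N)=d_X^{1-o(1)}$ otherwise. In each vector, form $s$ disjoint groups of candidates of the largest possible common size. Match the groups across the two vectors. Each matched couple of groups contains $J$ pairs, where
$$J\ge d^{1-o(1)}/s^2=d^{1-o(1)}.$$
Plant one uniformly chosen pair in each couple, independently across couples.

Condition on frames for which the maximum in (8) is $o(1)$. The couples are independent under both hypotheses. In one couple, the likelihood ratio against $t=0$ is
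$$\Lambda=J^{-1}\sum_{i,j}\ell_{ij},$$
where $\ell_{ij}$ is the likelihood ratio for planting $(i,j)$. Planting preserves the marginal laws, so $\mathbb E_0[\ell_{ij}\mid x_i]=\mathbb E_0[\ell_{ij}\mid y_j]=1$.

Apply (F6) to the sum over $i$, conditionally on all $y_j$. Then apply it to each sum over $j$, conditionally on $x_i$. This gives
$$\mathbb E_0|\Lambda-1|^{1+\varepsilon}\le\frac4{J^{1+\varepsilon}}\sum_{i,j}\mathbb E_0|\ell_{ij}-1|^{1+\varepsilon}\le8J^{-\varepsilon}\max_{i,j}\mathbb E_0\ell_{ij}^{1+\varepsilon}.\tag{9}$$

Let $\sigma_u\le1$ be the singular values of $D_{ij}$. In the singular bases, $\ell_{ij}$ is a product of bivariate normal likelihood ratios with correlations $t\sigma_u$. A Gaussian integral gives
$$\mathbb E_0\ell_{ij}^{1+\varepsilon}=\prod_u(1-t^2\sigma_u^2)^{-\varepsilon/2}(1-\varepsilon^2t^2\sigma_u^2)^{-1/2}\le\exp\left(\frac{\varepsilon(1+\varepsilon)t^2\|D_{ij}\|_F^2}{2(1-t^2)}\right).$$
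By (8), the right side is $d^{\,\varepsilon(1-\varepsilon^2)+o(1)}$, uniformly in $i,j$. Thus (9) is at most $d^{-\varepsilon^3+o(1)}$.

Summing over the $s$ couples, the total variation distance between the two mixtures is at most
$$s\,d^{-\varepsilon^3/(1+\varepsilon)+o(1)}\to0,$$
because $s=d^{o(1)}$. The frames have the same law under both hypotheses, so the unconditional distance also tends to zero. A level-$\alpha$ test therefore has average power at most $\alpha+o(1)$. ∎

### B.6 PROOF OF THEOREM 1(b)

Label the components so that $i$ and $j$ are candidates. Plant this pair with $t=\pm h/\sqrt{Na_Xa_Y}$, each sign having probability one half. By (4) and $G=(1+\kappa)a$, these alternatives have the required value of $h$.

In the singular bases of $D_{ij}$, with coordinates $x_u,y_u$, the log likelihood ratio is
$$\sum_u\left[-\tfrac12\log(1-t^2\sigma_u^2)+\frac{2t\sigma_ux_uy_u-t^2\sigma_u^2(x_u^2+y_u^2)}{2(1-t^2\sigma_u^2)}\right].$$
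Under the null hypothesis, (8) shows that it equals $t\sum_u\sigma_ux_uy_u-h^2/2+o_P(1)$. By Lyapunov's theorem, the likelihood ratio $\Lambda$ of the mixture over signs converges in law to
$$\Lambda_\infty=e^{-h^2/2}\cosh(h\zeta),\qquad\zeta\sim\mathcal N(0,1).$$

Put $c=e^{-h^2/2}\cosh(hz)$. Every test $\psi$ with $\mathbb E_0\psi\le\alpha+o(1)$ satisfies
$$\mathbb E_0[\Lambda\psi]\le c\,\mathbb E_0\psi+\mathbb E_0(\Lambda-c)_+\le c\alpha+1-\mathbb E_0\min(\Lambda,c)+o(1).$$
The right side converges to
$$c\alpha+\mathbb E(\Lambda_\infty-c)_+=\mathbb E\big[\Lambda_\infty\mathbf 1\{|\zeta|>z\}\big]=\beta(h).$$
This bounds the average power and completes the proof. ∎
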